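\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\pr}{\operatorname{pr}}

\title{Statistical inference for boundary constrained interactions\\ under arbitrary confounding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A graphical model with Poisson, exponential, gamma or negative binomial conditionals exists only if its interactions all have one sign, which places the hypothesis of no interaction on the boundary of the parameter space. We show that this is exactly the property that allows interaction to be told apart from confounding. Let the node parameters depend in an arbitrary way on unobserved variables. For a model built from a one-parameter exponential family whose support has bounded gaps, the interactions remain identifiable if and only if they are boundary constrained, and each is then determined by a bivariate marginal. Under a regularity condition on the tail of the family, we obtain the minimax rate for detecting edges. With $n$ observations of $p$ nodes it is $(\log N)/q_N^2$, where $N=n/\log p$ and $q_N$ is asymptotically the upper $1/N$ quantile of the base distribution. Thus $O(\log p)$ observations recover edges of fixed strength, however many variables are hidden. For Poisson counts we give a test that attains this rate for a single edge and is valid in finite samples under every confounder. When there is no confounder, we show that the minimax rate for a single Poisson interaction is $\{(\log p)^3/n\}^{1/2}$ for $p^{\epsilon}\le n\le p^{1-\epsilon}$, with no sparsity assumption.

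\noindent\emph{Some key words:} Compatibility constraint, Exponential family graphical model, Identifiability, Latent variable, Minimax testing.
\end{abstract}

\section{Introduction}\label{sec:intro}

Graphical models whose conditional distributions lie in an exponential family go back to \cite{besag}; a general treatment is given by \cite{yang15}. For several common families, the conditionals are compatible with a joint distribution only if every interaction $\phi_{jk}$ is repulsive, $\phi_{jk}\ge0$. Testing $\phi_{jk}=0$ then calls for the boundary theory of \cite{chernoff}, \cite{self} and \cite{andrews}. This problem motivates \cite{lee}, who derive the limit law of the quasi-likelihood ratio under boundary constraints and use it to test the independence of three Poisson counts. Their dimension is fixed, and in their application every relevant variable is recorded. In practice one wants to know whether a given pair interacts directly, within a system that is large and only partly observed. Two species may be negatively associated because they compete, or because they prefer different values of an unrecorded habitat variable.

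Earlier work on this question falls into two groups. In the first, all nodes are observed. \cite{yang15} recover the graph under degree, eigenvalue and incoherence conditions, \cite{nguyen} treat truncated Poisson conditionals, and \cite{klivans} treat finite alphabets under a bound on the total interaction at each node. Inference for one edge is developed under sparsity by \cite{ren} and \cite{yu}.

In the second group some variables are hidden, and their effect is assumed to have a special form. \cite{cpw} take a Gaussian model with a sparse graph and a confounder of low dimension whose effect is spread over many nodes. \cite{bkm} take ferromagnetic Ising models of bounded degree. Without restrictions of this kind, interaction and latent heterogeneity are generally held to be inseparable; see \cite{shalizi} for the corresponding point about social networks.

The obstruction can be written in one line. If $G,G_1,G_2$ are independent standard normal variables and $\phi>0$, the Gaussian linearisation used by \cite{hubbard} gives
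\begin{equation}\label{eq:HS}
e^{-\phi xy}\,\E\, e^{\sqrt{\phi}\,G(x+y)}=e^{\phi(x^2+y^2)/2}=\E\, e^{\sqrt{\phi}\,(G_1x+G_2y)}.
\end{equation}
The left side describes an interacting pair with a shared random intercept. The right side describes a pair with random intercepts and no interaction. For Gaussian or binary data and small $\phi$, the two therefore have the same law. For Poisson data the middle term cannot be normalised. The heavy tail that prevents this is also what forces $\phi_{jk}\ge0$. We prove that in such families no other confounder can take the place of the one in \eqref{eq:HS}.

The paper has three main results. In Section \ref{sec:ident} we show that interactions are identifiable under arbitrary confounding if and only if zero is a boundary point of their parameter space. In Section \ref{sec:conf} we determine, up to constants, the weakest interaction that can then be detected, as a function of $n$, $p$ and the family, and we give an exact test for Poisson counts. In Section \ref{sec:full} we remove the confounder and find the minimax rate for one Poisson interaction when $p$ is much larger than $n$. The other interactions are then boundary constrained nuisance parameters, as in Hypothesis 4 of \cite{lee}. The appendices contain the proofs.

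Our identification argument uses the tails of the distribution. In this respect it resembles identification at infinity \citep{chamberlain} and the recovery of an unknown noise level in deconvolution \citep{butucea}, where the rates are also logarithmic. We have not found its equivalence with the compatibility constraint, or the rates below, in the literature.

\section{The identifiability of interactions that are boundary constrained}\label{sec:ident}

\subsection{Notation and preliminaries}

We take the sufficient statistic $X_j$ of node $j$ as the observation, and write $\nu_j$ for its law at a reference value of the natural parameter.

\begin{assumption}\label{as:gap}
The moment generating function of $\nu_j$ is finite near the origin. Further, there is a $d<\infty$ such that every open interval of length $d$ in the convex hull of the support of $\nu_j$ has positive $\nu_j$-measure.
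\end{assumption}

The second condition holds if the support is an interval, a set of consecutive integers or a bounded set. The graphical model has density proportional to
\begin{equation}\label{eq:model}
\exp\Big(\sum_{j=1}^p\psi_jx_j-\sum_{j<k}\phi_{jk}x_jx_k\Big)
\end{equation}
with respect to $\nu_1\otimes\cdots\otimes\nu_p$, whenever this function is integrable. We set $\phi_{kj}=\phi_{jk}$.

\begin{definition}
A vector $X$ follows a \emph{confounded model} with interactions $(\phi_{jk})$ if there is an unobserved random vector $\psi$ such that $X$ given $\psi$ has the law \eqref{eq:model}. The distribution of $\psi$ is unrestricted. A sample consists of $n$ independent copies of $X$.
\end{definition}

Omitted covariates acting on the node parameters, random effects and mixed populations are all covered. So are hidden nodes, in any number. Indeed, given $\psi$ and the coordinates outside a set $S$, the vector $X_S$ follows \eqref{eq:model} with the same interactions and with intercepts $\psi_j-\sum_{l\notin S}\phi_{jl}X_l$. Every marginal of a confounded model is therefore a confounded model with unchanged interactions, and we may concentrate on one pair.

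For $p=2$ define
\[
Z(\psi,\phi)=\iint e^{\psi_1x+\psi_2y-\phi xy}\,\nu_1(dx)\nu_2(dy),\qquad
\mathcal J=\{\phi: Z(\psi,\phi)<\infty\text{ for some }\psi\}.
\]
Thus $\mathcal J$ is the set of compatible interactions, and it contains zero. We call the interaction \emph{boundary constrained} if zero is a boundary point of $\mathcal J$. Let $\mathcal M_\phi$ be the set of laws of confounded pairs with interaction $\phi$. These are exactly the probability laws with a density of the form
\begin{equation}\label{eq:laplace}
e^{-\phi xy}M(x,y),\qquad M(x,y)=\int e^{\psi_1x+\psi_2y}\,\tau(d\psi),
\end{equation}
where $\tau$ is a positive measure. The law of the confounder is $Z(\psi,\phi)\tau(d\psi)$.

\subsection{A necessary and sufficient condition}

\begin{theorem}\label{th:ident}
Suppose Assumption \ref{as:gap} holds.
\begin{itemize}
\item[(a)] If the interaction is boundary constrained, then the sets $\mathcal M_\phi$, $\phi\in\mathcal J$, are pairwise disjoint.
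\item[(b)] If $\nu_1=\nu_2=\nu$, the following are equivalent:
\begin{itemize}
\item[(i)] the interaction is boundary constrained;
\item[(ii)] the sets $\mathcal M_\phi$, $\phi\in\mathcal J$, are pairwise disjoint;
\item[(iii)] $\mathcal M_0$ is disjoint from $\mathcal M_\phi$ for every $\phi\ne0$;
\item[(iv)] $\int e^{\epsilon x^2}\nu(dx)=\infty$ for every $\epsilon>0$.
\end{itemize}
\end{itemize}
\end{theorem}

In a boundary constrained model, then, the law of $(X_j,X_k)$ determines $\phi_{jk}$ whatever the rest of the system may be.

We describe the idea behind (a). If two values of $\phi$ give the same law, then one of the two functions $M$ grows like $e^{c|xy|}$ in some quadrant. Since $\log M$ is convex, this growth must also appear in the product of a horizontal and a vertical section of $M$. Almost every section of a probability density is integrable. Hence $e^{\epsilon|xy|}$ is integrable for small $\epsilon$, and interactions of both signs are compatible.

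\begin{example}
Condition (iv) holds for the Poisson, exponential and geometric families, and for the gamma, negative binomial and inverse Gaussian families with known shape. It fails for the Gaussian, truncated Gaussian, Bernoulli and binomial families.
\end{example}

\begin{example}
Several modifications of the Poisson model were designed to remove the sign constraint. These include the Winsorised model of \cite{kaiser}, the truncated, quadratic and sublinear models of \cite{yang13}, and the square root model of \cite{inouye}. In each, the statistic entering the interaction is sub-Gaussian, so identifiability under confounding is lost. By Theorem \ref{th:ident}(b), every choice of $\nu$ that removes the constraint has this cost.
\end{example}

\section{Testing for interactions in the presence of confounders}\label{sec:conf}

\subsection{The minimax rate}

Identifiability does not by itself give uniformly consistent tests, because the confounder may change with the sample size. We now show that such tests exist, and find how weak an edge they can detect. All nodes have the same base distribution $\nu$.

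\begin{assumption}\label{as:tail}
The measure $\nu$ is supported in $[0,\infty)$ and $-\log\nu[x,\infty)\sim h(x)$ as $x\to\infty$. Here $h$ is positive on $(0,\infty)$, $h(x)/x$ is nondecreasing, and $h(x)/x^2$ is nonincreasing with limit zero.
\end{assumption}

This assumption implies $\mathcal J=[0,\infty)$. It also implies that $h$ is continuous and increasing, with $h(0):=h(0+)=0$ and
\begin{equation}\label{eq:scale}
a\,h(x)\le h(ax)\le a^2h(x)\qquad(a\ge1).
\end{equation}
Define $N$, $q_N$ and $\Delta_N$ by
\[
N=\frac{n}{\log p},\qquad h(q_N)=\log N,\qquad \Delta_N=\frac{\log N}{q_N^2}.
\]
Note that $\Delta_N\to0$ as $N\to\infty$.

A confounder could make every observed count zero, so some nondegeneracy is needed. Fix $I=[b,B]$ with $\nu[0,b)>0$ and $\nu(I)>0$, and fix $0<\kappa<\nu(I)^2$. Let $\mathcal Q_p$ be the class of confounded models on $p\ge2$ nodes such that
\begin{equation}\label{eq:class}
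\pr(X_j\in I,\ X_k\in I)\ge\kappa\qquad\text{for all }j\ne k.
\end{equation}
This condition involves only observable frequencies.

Our test counts the observations in which both variables are large. The next lemma shows that confounding alone cannot make such observations very rare, while an interaction always does.

\begin{lemma}\label{le:box}
Suppose Assumption \ref{as:tail} holds, and let $\beta_{jk}(r)=\pr\{(X_j,X_k)\in[r,2r]^2\}$. There are constants $C_1\ge1$ and $r_0$, depending only on $(\nu,h,I,\kappa)$, such that for every model in $\mathcal Q_p$ and every $r\ge r_0$,
\begin{itemize}
\item[(i)] $\beta_{jk}(r)\ge\exp\{-C_1h(r)\}$ if $\phi_{jk}=0$;
\item[(ii)] $\beta_{jk}(r)\le\exp\{C_1h(r)-\phi_{jk}r^2/2\}$.
\end{itemize}
\end{lemma}

Let $r$ solve $2C_1h(r)=\log N$. Let $\widehat E$ be the set of pairs $\{j,k\}$ for which fewer than $nN^{-1/2}/2$ observations of $(X_j,X_k)$ fall in $[r,2r]^2$. Computing $\widehat E$ takes $O(np^2)$ operations.

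\begin{theorem}\label{th:rate}
Suppose Assumption \ref{as:tail} holds. There are positive constants $c$, $C$ and $N_0$, depending only on $(\nu,h,I,\kappa)$, with the following properties.
\begin{itemize}
\item[(a)] Let $N\ge N_0$. For every model in $\mathcal Q_p$, with probability at least $1-p^{2-\sqrt N/8}$, the set $\widehat E$ contains every pair with $\phi_{jk}\ge C\Delta_N$ and no pair with $\phi_{jk}=0$.
\item[(b)] Let $N\to\infty$, with $p$ fixed or varying. For any tests within $\mathcal Q_p$ of
\[
H_0:\ \phi_{jk}=0\text{ for all }j\ne k\qquad\text{vs.}\qquad H_1:\ \max_{j\ne k}\phi_{jk}\ge c\Delta_N,
\]
the largest type I and type II error probabilities have sum at least $1-o(1)$.
\end{itemize}
\end{theorem}

Above a multiple of $\Delta_N$ the whole graph is recovered, and below another multiple one cannot decide whether it has any edge. For edges of a fixed strength, a sample size of order $\log p$ suffices. Table \ref{tab:rates} lists some cases.

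\begin{table}[ht]
\centering
\caption{The order of the weakest detectable interaction under arbitrary confounding.}\label{tab:rates}
\begin{tabular}{lcc}
\toprule
Family & $h(x)$ & Order of $\Delta_N$\\
\midrule
Exponential, gamma, negative binomial & a multiple of $x$ & $1/\log N$\\
Poisson & $x\log(e+x)$ & $(\log\log N)^2/\log N$\\
Weibull-type tail, $1<a<2$ & $x^a$ & $(\log N)^{1-2/a}$\\
\bottomrule
\end{tabular}
\end{table}

\begin{remark}
These rates are slow, and the test relies on the form of the conditionals in the tails. Part (b) shows that faster rates require further assumptions. Even weak confounding is enough for the lower bound, since the laws used in its proof converge to $\nu\otimes\nu$.
\end{remark}

\subsection{An exact test for the Poisson family}

For Poisson counts the constants can be dispensed with. Fix a pair $j\ne k$ and a level $\alpha\in(0,1)$, and put $\pi_r=\pr(X_j=X_k=r)$. For $z\in[0,1]$ define
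\[
r(z)=\max\{r\ge1:\ nz^r/(r!)^2\ge\log(2/\alpha)\},
\]
with $r(z)=0$ if there is no such integer. Let $\underline\pi$ be the Clopper--Pearson lower confidence limit for $\pi_1$ at level $1-\alpha/2$. The test rejects $H_0:\phi_{jk}=0$ if $r(\underline\pi)\ge1$ and no observation has $X_j=X_k\ge r(\underline\pi)$.

\begin{theorem}\label{th:exact}
In every confounded Poisson model and for all $r\ge1$,
\begin{equation}\label{eq:sandwich}
\frac{\pi_1^r}{(r!)^2}\,e^{-\phi_{jk}r(r-1)}\le\pi_r\le4^re^{-\phi_{jk}r^2},
\end{equation}
and hence $\phi_{jk}=-\lim_{r\to\infty}r^{-2}\log\pi_r$. The test above has level $\alpha$ for every $n$, every $p$ and every confounder. For fixed $\kappa,\epsilon>0$, its power tends to one uniformly over the models with
\[
\pi_1\ge\kappa\qquad\text{and}\qquad\phi_{jk}\ge(4+\epsilon)\frac{(\log\log n)^2}{\log n}.
\]
\end{theorem}

By Theorem \ref{th:rate}(b) with $p=2$ and $I=\{1\}$, the order of this separation is optimal when $\kappa<e^{-2}$. We do not know the best constant.

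\section{Testing one interaction in the presence of many boundary constrained nuisance parameters}\label{sec:full}

We now ask what is gained when all nodes are observed and $\psi$ is nonrandom. We consider the Poisson model of \citet[Section 5]{lee} on $p\ge2$ nodes, in which $X_j$ given the other coordinates is Poisson with mean
\[
\lambda_j(X)=\exp\Big(\psi_j-\sum_{k\ne j}\phi_{jk}X_k\Big).
\]
Let $\mathcal P_p(K,\gamma)$, with $K,\gamma>0$, consist of the models for which
\[
\E\,e^{X_j/K}\le2\qquad\text{and}\qquad \E(X_jX_k)\ge\gamma\qquad\text{for all }j\ne k.
\]
Again only observable marginals are restricted. We assume nothing about the degrees, the intercepts or the information matrix, and the graph may be complete.

\subsection{An estimator without tuning parameters}

Sign constraints are known to act as a regulariser in least squares \citep{slawski} and in attractive Gaussian models \citep{soloff}. Here the following bound plays that role. Write $\mu_j=\E X_j$ and $\mu_+=\sum_j\mu_j$.

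\begin{lemma}\label{le:width}
Every Poisson graphical model satisfies
\[
e^{\psi_j}\le2\mu_+\log(ep)\qquad\text{and}\qquad\sum_{k\ne j}\phi_{jk}\,\E(X_jX_k)\le\mu_j(\psi_j-\log\mu_j).
\]
\end{lemma}

Let $\Pn$ denote the sample average and $e_j$ the $j$th unit vector. The estimator has two steps.

\medskip\noindent{\bf Step 1} For each $j$, let $f_j$ minimise the unpenalised Poisson loss $\Pn\{f(X)-X_j\log f(X)\}$ over the functions
\[
f(x)=\exp\Big(a-\sum_{k\ne j}b_kx_k\Big),\qquad b_k\ge0,\qquad e^a\le4\log(ep)\sum_l\Pn X_l .
\]

\noindent{\bf Step 2} For each pair put $W(x)=[\{1+x_j+f_j(x)\}\{1+x_k+f_k(x)\}]^{-1}$ and
\begin{align*}
A_{jk}(x)&=x_k\,(Wf_j)(x-e_k)+x_j\,(Wf_k)(x-e_j)-(Wf_jf_k)(x),\\
D_{jk}(x)&=x_jx_k\,W(x-e_j-e_k).
\end{align*}
Set $\widehat\phi_{jk}=\log\max(1,\Pn A_{jk}/\Pn D_{jk})$. If either step is undefined, set $\widehat\phi_{jk}=0$.

\medskip
Step 2 rests on an identity that holds for any fixed $f_j$ and $f_k$:
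\begin{equation}\label{eq:DR}
\E A_{jk}=e^{\phi_{jk}}\,\E D_{jk}-\E\{W(\lambda_j-f_j)(\lambda_k-f_k)\}.
\end{equation}
The errors of the two regressions enter only through their product. This is the principle behind the doubly robust odds ratio estimator of \cite{tchetgen}. Related second moment formulae for residuals are given by \cite{baddeley}.

\subsection{The minimax rate}

\begin{theorem}\label{th:full}
Let $\rho=\{(\log p)^3/n\}^{1/2}$.
\begin{itemize}
\item[(a)] There is a constant $C=C(K,\gamma)$ such that, if $n\ge C(\log p)^3$, every model in $\mathcal P_p(K,\gamma)$ satisfies
\[
\pr\Big(\max_{j\ne k}|\widehat\phi_{jk}-\phi_{jk}|>C\rho\Big)\le p^{-1}.
\]
\item[(b)] Fix $K\ge2$, $\gamma<1$ and $0<\epsilon<1/2$, and let $p\to\infty$ with $p^\epsilon\le n\le p^{1-\epsilon}$. There is a constant $c=c(\epsilon)>0$ such that, for any tests within $\mathcal P_p(K,\gamma)$ of
\[
H_0:\ \phi_{12}=0\qquad\text{vs.}\qquad H_1:\ \phi_{12}\ge c\rho,
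\]
the largest type I and type II error probabilities have sum at least $1-o(1)$.
\end{itemize}
\end{theorem}

In the range of part (b), $\rho$ is thus the minimax rate both for testing one prespecified edge and for estimating all edges at once. The $n^{-1/2}$ rate of the fixed dimensional theory cannot be attained. The loss is caused by many nuisance interactions that lie too close to the boundary to be located, a device also used in the lower bound of \cite{ren}. We do not claim that $\rho$ is optimal outside this range.

\newpage
\appendix

\section{Background results on concentration}

Throughout the appendices, $c$ and $C$ denote positive constants whose values may change between occurrences. The two lemmas below are needed only for Theorem \ref{th:full}(a). The first is the case $\alpha=1/2$ of the inequality for sums of independent $\alpha$-sub-exponential variables in \cite{gotze}.

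\begin{lemma}\label{le:bern}
If $\E\exp\{(|\xi|/a)^{1/2}\}\le2$ and $u\ge1$, then
\[
|\Pn\xi-\E\xi|\le Ca\{(u/n)^{1/2}+u^2/n\}
\]
with probability at least $1-2e^{-u}$, where $C$ is universal.
\end{lemma}

The lemma applies to any product of two sub-exponential variables.

\begin{lemma}\label{le:unif}
Let $F(x,y_1,y_2)\in[0,1]$ be $1$-Lipschitz in each of $y_1$ and $y_2$. Let $z_1(X),z_2(X)\in\R^p$ have coordinates with sub-exponential norm at most $K'$. If $n\ge\log p$ and $u\ge1$, then with probability at least $1-2e^{-u}$,
\[
\sup_{\|\theta_1\|_1,\|\theta_2\|_1\le R}\big|(\Pn-\E)F\{X,\theta_1^\top z_1(X),\theta_2^\top z_2(X)\}\big|\le CK'R\Big(\frac{\log p}{n}\Big)^{1/2}+\Big(\frac un\Big)^{1/2}.
\]
\end{lemma}

\begin{proof}
We treat $F$ and $-F$ separately. By the bounded differences inequality, each one-sided supremum exceeds its mean by more than $(u/n)^{1/2}$ with probability at most $e^{-u}$. \cite{maurer} shows that, for independent random signs, $L$-Lipschitz functions $F_i$ on Euclidean space and any set of arrays $(y_{il})$,
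\[
\E\sup_y\sum_i\varepsilon_iF_i(y_i)\le\sqrt2L\,\E\sup_y\sum_{i,l}\varepsilon_{il}y_{il}.
\]
Together with symmetrisation, this bounds the mean by $CR\sum_{l=1}^2\E\|\Pn\varepsilon z_l(X)\|_\infty$. By Bernstein's inequality each of the last two expectations is at most $CK'\{(\log p)/n\}^{1/2}$.
\end{proof}

\section{Proof of results in Section \ref{sec:ident}}

\begin{proof}[Proof of Theorem \ref{th:ident}(a)]
Suppose a law belongs to both $\mathcal M_\phi$ and $\mathcal M_{\phi'}$, where $\delta=\phi'-\phi\ne0$. We show that
\begin{equation}\label{eq:interior}
\iint e^{\epsilon|xy|}\,\nu_1(dx)\nu_2(dy)<\infty\quad\text{for some }\epsilon>0.
\end{equation}
This gives $(-\epsilon,\epsilon)\subset\mathcal J$, so the interaction is not boundary constrained.

Let $M$ and $M'$ be the two functions in \eqref{eq:laplace}. They take values in $(0,\infty]$ and are log-convex on $\R^2$ by H\"older's inequality. Restricting each mixing measure to a bounded set of positive mass gives
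\begin{equation}\label{eq:minor}
\min\{\log M(x,y),\log M'(x,y)\}\ge-C(1+|x|+|y|).
\end{equation}
Equality of the two laws means that
\begin{equation}\label{eq:ratio}
M'(x,y)=e^{\delta xy}M(x,y)\qquad\text{for $\nu_1\otimes\nu_2$-almost every }(x,y).
\end{equation}
Define $f(x,y)=e^{-\phi'xy}M'(x,y)$ at every point. By Fubini's theorem there is a point $(x_0,y_0)$ in the support of $\nu_1\otimes\nu_2$ such that
\[
f(x_0,y_0)<\infty,\qquad\int f(x,y_0)\,\nu_1(dx)<\infty,\qquad\int f(x_0,y)\,\nu_2(dy)<\infty.
\]

Let $(x,y)$ lie in the support, with $\delta xy>0$ and $|x|,|y|\ge R$. Consider the points
\[
(x',y')=s\,(x,y_0)+t\,(x_0,y)+(1-s-t)(x_0,y_0),\qquad s,t\in(1/4,1/2).
\]
They form an open rectangle with sides $|x-x_0|/4$ and $|y-y_0|/4$. For large $R$ it has positive measure by Assumption \ref{as:gap}, so \eqref{eq:ratio} holds at one of its points. At that point $x'y'=st\,xy+O(1+|x|+|y|)$, and \eqref{eq:minor} gives
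\[
\log M'(x',y')\ge|\delta xy|/16-C(1+|x|+|y|).
\]
On the other hand, convexity gives
\begin{align*}
\log M'(x',y')&\le s\log M'(x,y_0)+t\log M'(x_0,y)+C\\
&\le\tfrac12\log M'(x,y_0)+\tfrac12\log M'(x_0,y)+C(1+|x|+|y|),
\end{align*}
where the second line uses \eqref{eq:minor}. Along the two sections, $\log f$ and $\log M'$ differ by linear functions. Therefore
\[
\log\{f(x,y_0)f(x_0,y)\}\ge|\delta xy|/8-C(1+|x|+|y|)\ge|\delta xy|/16
\]
once $R$ is large enough. The function $f(x,y_0)f(x_0,y)$ is integrable. Hence $e^{|\delta xy|/16}$ is integrable over $\{\delta xy>0,\ |x|,|y|\ge R\}$.

Exchanging $\phi$ and $\phi'$, and enlarging $R$ if necessary, gives the same conclusion where $\delta xy<0$. On the remaining set $\min(|x|,|y|)<R$, so $e^{\epsilon|xy|}\le e^{\epsilon R(|x|+|y|)}$. This is integrable for small $\epsilon$ by Assumption \ref{as:gap}, and \eqref{eq:interior} follows.
\end{proof}

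\begin{proof}[Proof of Theorem \ref{th:ident}(b)]
Part (a) shows that (i) implies (ii), and (ii) clearly implies (iii).

If (iv) fails, then $e^{\phi(x^2+y^2)/2}$ is integrable for some $\phi>0$. By \eqref{eq:HS} and \eqref{eq:laplace}, the corresponding probability law lies in $\mathcal M_0\cap\mathcal M_\phi$. Thus (iii) implies (iv).

Finally, suppose that $\mathcal J$ contains a negative number, as it does if (i) fails. Then $Z=Z(\psi,-\epsilon)<\infty$ for some $\psi$ and $\epsilon>0$. For large $r$ and $x,y\ge r$,
\[
\psi_1x+\psi_2y+\epsilon xy\ge\epsilon xy/2\ge\epsilon r^2/2.
\]
Hence $\nu[r,\infty)^2\le Ze^{-\epsilon r^2/2}$, and the same argument applies to $\nu(-\infty,-r]$. So (iv) fails. This shows that (iv) implies $\mathcal J\subset[0,\infty)$, and hence (i). This last step does not use Assumption \ref{as:gap}.
\end{proof}

\section{Proof of results in Section \ref{sec:conf}}

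\begin{proof}[Proof of Lemma \ref{le:box}]
By marginalising we may take $p=2$, and we write $\phi=\phi_{12}\ge0$. Assumption \ref{as:tail} and \eqref{eq:scale} give, for large $r$,
\begin{equation}\label{eq:shell}
\nu[r,2r]\ge e^{-1.1h(r)}-e^{-1.8h(r)}\ge e^{-2h(r)},\qquad r\le h(r)/h(1).
\end{equation}

(i) Given $\psi$, the coordinates are independent with laws $\nu_{\psi_1}$ and $\nu_{\psi_2}$, where $\nu_a(dx)\propto e^{ax}\nu(dx)$. By \eqref{eq:class}, with probability at least $\kappa/2$ both $\nu_{\psi_1}(I)$ and $\nu_{\psi_2}(I)$ are at least $\kappa/2$.

Choose $b_0<b$ with $\nu[0,b_0]>0$. For $a<0$ we have $\nu_a(I)\le e^{a(b-b_0)}/\nu[0,b_0]$. So $\nu_a(I)\ge\kappa/2$ forces $a\ge-C_0$ for a constant $C_0\ge0$. For such $a$ and $r\ge B$, we have $a(x'-x)\ge-2C_0r$ whenever $x\in I$ and $x'\in[r,2r]$. Consequently
\[
\nu_a[r,2r]\ge\nu_a(I)\,\nu[r,2r]\,e^{-2C_0r}.
\]
It follows that $\beta_{12}(r)\ge(\kappa/2)^3\,\nu[r,2r]^2e^{-4C_0r}$, and \eqref{eq:shell} gives the claim.

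(ii) Let $r\ge16b$ and $(x,y)\in[r,2r]^2$. We bound the conditional density at $(x,y)$ uniformly in $\psi$. By symmetry assume $\psi_1\ge\psi_2$.

If $\psi_1\ge0$, let $S=[4r,8r]\times[0,b]$. For $(x',y')\in S$,
\[
\psi_1x+\psi_2y\le\psi_1(x+y-y')+\psi_2y'\le\psi_1x'+\psi_2y'.
\]
If $\psi_1<0$, the outer inequality holds on $S=[0,b]^2$ instead. In both cases $x'y'\le r^2/2$ on $S$, and $(\nu\otimes\nu)(S)\ge e^{-Ch(r)}$ by \eqref{eq:scale} and \eqref{eq:shell}. Integrating over $S$ gives
\[
Z(\psi,\phi)\ge\exp\{\psi_1x+\psi_2y-\phi r^2/2-Ch(r)\}.
\]
Since $xy\ge r^2$, the conditional density at $(x,y)$ is at most $\exp\{Ch(r)-\phi r^2/2\}$. Integration over the box and over $\psi$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:rate}(a)]
For large $N$ we have $r\ge r_0$. By \eqref{eq:scale}, $h(2C_1r)\ge\log N$, so $r\ge q_N/(2C_1)$. Take $C=12C_1^2$. If $\phi_{jk}\ge C\Delta_N$, then $\phi_{jk}r^2\ge3\log N$, and Lemma \ref{le:box} gives $\beta_{jk}(r)\le N^{-1}$. If $\phi_{jk}=0$, it gives $\beta_{jk}(r)\ge N^{-1/2}$.

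In either case the binomial Chernoff bounds show that, for large $N$, the pair is misclassified with probability at most $\exp(-nN^{-1/2}/8)=p^{-\sqrt N/8}$. A union bound over the pairs gives the result.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:rate}(b)]
We truncate the normal variables in \eqref{eq:HS}. Define $U$, $\Delta$ and $L$ by
\[
h(U)=64\log N,\qquad\Delta=\frac{h(U)}{32U^2}=\frac{2\log N}{U^2},\qquad L=2\Delta U.
\]
Then $\Delta\to0$. By \eqref{eq:scale}, $U\le64q_N$, so $\Delta\ge2^{-11}\Delta_N$. With $\Phi$ the standard normal distribution function, put
\[
m(z)=\E\big\{e^{\sqrt\Delta Gz}\,1(\sqrt\Delta G\le L)\big\}=e^{\Delta z^2/2}\,\Phi\Big(\frac{L-\Delta z}{\sqrt\Delta}\Big),\qquad z\ge0.
\]

We record three bounds. First, since $1-\Phi(\sqrt\Delta U)\le e^{-\Delta U^2/2}=N^{-1}$,
\begin{equation}\label{eq:mclose}
1-N^{-1}\le m(z)e^{-\Delta z^2/2}\le1\qquad(z\le U).
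\end{equation}
Second, $m(z)\le e^{h(z)/16}$ for all $z$. For $z\le U$ this holds because $\Delta z^2\le h(z)/32$. For $z>U$ it holds because $m(z)\le e^{Lz}$ and $Lz=zh(U)/(16U)\le h(z)/16$. Third, $m(z)\ge\pr(0\le\sqrt\Delta G\le L)\ge1/4$ for large $N$.

Now define
\[
w_0(x,y)=m(x)m(y),\qquad w_1(x,y)=e^{-\Delta xy}m(x+y),\qquad H(x,y)=e^{\{h(x)+h(y)\}/4}.
\]
As $h(x+y)\le4h(x)+4h(y)$, both $w_0$ and $w_1$ are at most $H$. Assumption \ref{as:tail} gives $\int e^{3h/4}d\nu<\infty$. Hence $H$ is square integrable, and
\[
\iint_{x+y>U}H^2\,d\nu\,d\nu\le C\int_{x>U/2}e^{h/2}d\nu\le Ce^{-h(U/2)/4}\le CN^{-4}.
\]
On $\{x+y\le U\}$, \eqref{eq:mclose} shows that $w_0$ and $w_1$ both equal $e^{\Delta(x^2+y^2)/2}$ times a factor in $[1-2/N,1]$. So $|w_1-w_0|\le2H/N$ there. Altogether,
\begin{equation}\label{eq:L2}
\iint(w_1-w_0)^2\,d\nu\,d\nu\le CN^{-2}.
\end{equation}

Let $P_i$ have density proportional to $w_i$. By \eqref{eq:laplace}, $P_0\in\mathcal M_0$ and $P_1\in\mathcal M_\Delta$. Since $w_i\to1$ pointwise, dominated convergence shows that both normalising constants tend to one and that $P_i\to\nu\otimes\nu$ in total variation. By \eqref{eq:L2} the constants differ by $O(N^{-1})$. As $w_0\ge1/16$, it follows that $\chi^2(P_1\|P_0)\le CN^{-2}$.

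Divide the nodes into $k=\lfloor p/2\rfloor$ independent pairs, and give any remaining node the law $\nu$, independently. Let $Q_0$ give every pair the law $P_0$. Let $Q_l$ give pair $l$ the law $P_1$ and the other pairs the law $P_0$. Since $\kappa<\nu(I)^2$, all these models lie in $\mathcal Q_p$ for large $N$. The model $Q_0$ satisfies $H_0$, and each $Q_l$ satisfies $H_1$ with $c=2^{-11}$. Under $Q_0$ the $k$ likelihood ratios are independent, so
\[
\chi^2\Big(\frac1k\sum_{l=1}^kQ_l^{\otimes n}\,\Big\|\,Q_0^{\otimes n}\Big)\le\frac{(1+CN^{-2})^n-1}{k}\le\frac{p^{C/N}-1}{k}.
\]
The right side tends to zero uniformly in $p\ge2$. Hence so does the total variation distance, which proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:exact}]
Marginalise to the pair and write $\phi=\phi_{jk}$. Let $a$ and $b$ be the exponentials of the two random intercepts, and let $\omega$ be the conditional probability of the cell $(0,0)$. Then
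\[
\pr(X_j=u,X_k=v)=\frac{e^{-\phi uv}}{u!\,v!}\,\E(\omega a^ub^v).
\]
The cells $(2r,0)$ and $(0,2r)$ show that $\E(\omega a^{2r})$ and $\E(\omega b^{2r})$ are at most $(2r)!$. By the Cauchy--Schwarz inequality, $\E(\omega a^rb^r)\le(2r)!\le4^r(r!)^2$. Since $\E\omega\le1$, H\"older's inequality gives
\[
\E(\omega a^rb^r)\ge\{\E(\omega ab)\}^r=(e^\phi\pi_1)^r.
\]
These two bounds prove \eqref{eq:sandwich}. The limit formula follows because $\pi_1>0$.

Suppose $\phi=0$ and put $r_*=r(\pi_1)$. The event $\underline\pi>\pi_1$ has probability at most $\alpha/2$. Off this event, rejection implies that $1\le r(\underline\pi)\le r_*$ and that the cell $(r_*,r_*)$ is empty. If $r_*\ge1$, then by \eqref{eq:sandwich} this cell is empty with probability at most $\exp(-n\pi_{r_*})\le\alpha/2$. So the test has level $\alpha$.

For the power, put $r_1=r(\kappa/2)$. Stirling's formula gives $r_1\sim\log n/(2\log\log n)$. With probability tending to one, uniformly, $\underline\pi\ge\kappa/2$ and hence $r(\underline\pi)\ge r_1$. For large $n$ the assumed separation gives $\phi r_1^2\ge(1+\epsilon/5)\log n$, and $\phi r_1\to\infty$. The probability that some observation has $X_j=X_k\ge r_1$ is then at most
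\[
n\sum_{u\ge r_1}(4e^{-\phi r_1})^u\le2n\,4^{r_1}e^{-\phi r_1^2}\le n^{-\epsilon/5+o(1)}.\qedhere
\]
\end{proof}

\section{Proof of results in Section \ref{sec:full}}

\begin{proof}[Proof of Lemma \ref{le:width}]
Let $T(x)=\sum_{j<k}\phi_{jk}x_jx_k\ge0$, $Z=\sum_xe^{\psi^\top x-T(x)}/\prod_jx_j!$ and $a=\max_je^{\psi_j}$. Summing along one coordinate axis gives $\log Z\ge a$. The Kullback--Leibler divergence of the model from the product of Poisson laws with means $\mu_j$ is
\[
\sum_j\mu_j(\psi_j-\log\mu_j)+\mu_+-\E T(X)-\log Z\ge0.
\]
By concavity of the logarithm, $a\le\mu_++\mu_+\log(pa/\mu_+)$. With $y=a/\mu_+$ this gives $y\le\log(ep)+\log y\le\log(ep)+y/2$, which proves the first inequality.

For the second, Jensen's inequality gives
\[
\psi_j\mu_j-\sum_{k\ne j}\phi_{jk}\E(X_jX_k)=\E(X_j\log\lambda_j)=\E(\lambda_j\log\lambda_j)\ge\mu_j\log\mu_j.\qedhere
\]
\end{proof}

\begin{proof}[Proof of \eqref{eq:DR}]
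The Poisson conditionals imply $\E\{X_jg(X-e_j)\}=\E\{\lambda_j(X)g(X)\}$ for $g\ge0$. Hence $\E A_{jk}=\E\{W(f_j\lambda_k+\lambda_jf_k-f_jf_k)\}$. Applying the same identity twice, and using $\lambda_j(x+e_k)=e^{-\phi_{jk}}\lambda_j(x)$, gives
\begin{equation}\label{eq:twice}
e^{\phi_{jk}}\,\E\{X_jX_k\,g(X-e_j-e_k)\}=\E(g\lambda_j\lambda_k).
\end{equation}
Take $g=W$ and subtract.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:full}(a)]
Constants depend only on $(K,\gamma)$, and we may assume that $\rho$ is smaller than a suitable constant. In expectations, fitted functions are held fixed.

Since $\lambda_j$ is a conditional expectation of $X_j$, we have $\E e^{\lambda_j/K}\le2$. Also $c\le\mu_j\le K$, where the lower bound comes from $\gamma^2\le\mu_j\E(X_jX_k^2)$. By Lemma \ref{le:bern} with $u=C\log p$, with probability at least $1-1/(2p)$ we have, for all $j\ne k$,
\begin{gather}
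\mu_j/2\le\Pn X_j\le2\mu_j,\qquad\Pn X_jX_k\ge\gamma/2,\label{eq:good1}\\
|\Pn(X_j-\lambda_j)|+|\Pn(X_j-\lambda_j)X_k|\le C\{(\log p)/n\}^{1/2}.\label{eq:good2}
\end{gather}
We work on this event.

\smallskip\noindent\emph{The coefficients have $\ell_1$ norm $O(\log p)$.}
Let $\bar a$ be the upper limit for $a$ in Step 1. By Lemma \ref{le:width} and \eqref{eq:good1},
\[
-C\le\log\mu_j\le\psi_j\le\bar a\le C\log p,\qquad\sum_k\phi_{jk}\le C\log p.
\]
In particular $\lambda_j$ is feasible. The constant function $\Pn X_j$ is also feasible, and has loss at most one. Any feasible function with loss at most one satisfies
\[
(\bar a-a)\,\Pn X_j+\sum_kb_k\,\Pn X_jX_k\le1+\bar a\,\Pn X_j.
\]
All terms on the left are nonnegative. So this sublevel set is compact, a minimiser exists, and its coefficient vector has $\ell_1$ norm at most $R=C\log p$.

\smallskip\noindent\emph{The regressions are accurate.}
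Put $\ell_j=|\lambda_j-f_j|/(1+\lambda_j+f_j)$. Then
\[
\ell_j^2\le(f_j^{1/2}-\lambda_j^{1/2})^2\le f_j-\lambda_j-\lambda_j\log(f_j/\lambda_j).
\]
The loss of $f_j$ is no larger than that of $\lambda_j$. With \eqref{eq:good2} and the $\ell_1$ bounds, this gives
\[
\Pn\ell_j^2\le\Pn\{(X_j-\lambda_j)\log(f_j/\lambda_j)\}\le C\rho.
\]
The function $\ell_j^2$ lies in $[0,1]$ and is $1$-Lipschitz in $\log f_j$. Further,
\begin{align*}
D_{jk}(x)&=\frac{x_j}{x_j+f_j(x-e_k)}\cdot\frac{x_k}{x_k+f_k(x-e_j)},\\
x_k(Wf_j)(x-e_k)&=\frac{f_j(x-e_k)}{1+x_j+f_j(x-e_k)}\cdot\frac{x_k}{x_k+f_k(x)},
\end{align*}
and the other two terms of $A_{jk}$ factorise in the same way. Each factor lies in $[0,1]$ and is $1$-Lipschitz in one linear predictor. Apply Lemma \ref{le:unif} to these $O(p^2)$ classes, with $u=C\log p$. Outside a further event of probability $1/(2p)$, for all $j\ne k$,
\begin{equation}\label{eq:dev}
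\E\ell_j^2\le C\rho,\qquad|(\Pn-\E)A_{jk}|+|(\Pn-\E)D_{jk}|\le C\rho.
\end{equation}

\smallskip\noindent\emph{The bias is $O(\rho)$.}
A Poisson variable $Y$ with mean $\lambda$ satisfies
\[
\E(1+Y)^{-2}\le2\,\E\{(Y+1)(Y+2)\}^{-1}\le2\lambda^{-2}.
\]
Given the other coordinates, the mean of $(1+X_j+f_j)^{-2}$ is therefore at most
\[
\min\{(1+f_j)^{-2},2\lambda_j^{-2}\}\le8(1+\lambda_j+f_j)^{-2}.
\]
By \eqref{eq:DR} and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:bias}
|\E A_{jk}-e^{\phi_{jk}}\E D_{jk}|\le8(\E\ell_j^2\,\E\ell_k^2)^{1/2}\le C\rho.
\end{equation}

\smallskip\noindent\emph{The denominator is bounded below.}
Taking $g=1$ in \eqref{eq:twice} gives $\E(\lambda_j\lambda_k)\ge\gamma$ and $e^{\phi_{jk}}\le C$. If $\ell_j\le1/3$, then $f_j\le1+2\lambda_j$. So, by \eqref{eq:dev} and Markov's inequality, outside a set of values of $X$ of probability $C\rho$,
\[
W\ge W_0:=\{(2+X_j+2\lambda_j)(2+X_k+2\lambda_k)\}^{-1}.
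\]
Since $W_0\lambda_j\lambda_k\le1$, \eqref{eq:twice} and the Cauchy--Schwarz inequality give
\[
e^{\phi_{jk}}\E D_{jk}\ge\E(W_0\lambda_j\lambda_k)-C\rho\ge\frac{\gamma^2}{\E(\lambda_j\lambda_k/W_0)}-C\rho\ge c.
\]
Together with \eqref{eq:dev} and \eqref{eq:bias}, this yields $|\Pn A_{jk}/\Pn D_{jk}-e^{\phi_{jk}}|\le C\rho$. The result follows because $z\mapsto\log\max(1,z)$ is $1$-Lipschitz.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:full}(b)]
Put
\[
t=\Big(\frac{\epsilon\log p}{14n}\Big)^{1/2},\qquad s=\Big\lfloor\frac{\log(1/t)}{2t}\Big\rfloor,\qquad\Delta=st^2.
\]
In the stated range, $\log(1/t)$ is of order $\log p$. Hence $\Delta\to0$, $\Delta\ge c\rho$ and $s^2\le Cp^{1-\epsilon}\log p$.

Take disjoint sets $V_1,V_2\subset\{3,\ldots,p\}$ of size $m=\lfloor(p-2)/2\rfloor$. Draw independent uniform subsets $S_1\subset V_1$ and $S_2\subset V_2$ of size $s$, once for the whole sample. Set $\psi_1=\psi_2=st$ and
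\begin{align*}
\text{under }H_0:&\quad\phi_{1k}=t\ \ (k\in S_1),\qquad\phi_{2k}=t\ \ (k\in S_2);\\
\text{under }H_1:&\quad\phi_{1k}=\phi_{2k}=t\ \ (k\in S_1),\qquad\phi_{12}=\Delta.
\end{align*}
All other parameters are zero. Given $(X_1,X_2)$, the other nodes are independent Poisson variables with means $e^{-tw}$, where $w$ is one of $0$, $X_1$, $X_2$ and $X_1+X_2$.

Let $g(y)=e^{-y}-1+y$, so that $0\le g(y)\le\min(y,y^2/2)$ for $y\ge0$. Sum out the other nodes, and use
\[
g(x+y)=g(x)+g(y)+(1-e^{-x})(1-e^{-y}).
\]
The laws of $(X_1,X_2)$ under the two hypotheses, which do not depend on the subsets, are
\[
P_0(u,v)\propto\frac{e^{sg(tu)+sg(tv)}}{u!\,v!},\qquad P_1(u,v)\propto P_0(u,v)\,e^{-\xi(u,v)},
\]
where
\[
0\le\xi(u,v)=s\{t^2uv-(1-e^{-tu})(1-e^{-tv})\}\le st^3uv(u+v)/2.
\]

\smallskip\noindent\emph{The models lie in the class.}
For $u\le1/\Delta$ we have $sg(tu)\le u/2$. For $u>1/\Delta$ and small $t$,
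\[
e^{sg(tu)}/u!\le(e^{st+1}\Delta)^u\le\{e\,t^{1/2}\log(1/t)\}^u\le e^{-u}.
\]
Thus $e^{sg(tu)}/u!\le e^{u/2}/u!+e^{-u}$ for all $u$, and the left side converges to $1/u!$. By dominated convergence, $P_0$ and $P_1$ converge to the law of two independent Poisson variables with mean one. The same argument gives convergence of all polynomial moments, and
\[
\E e^{X_j/2}\to\exp(e^{1/2}-1)<2\qquad(j=1,2).
\]
The conditional means of the other nodes lie in $[1-t(X_1+X_2),1]$. So these nodes also satisfy $\E e^{X_j/2}<2$, and $\E(X_jX_k)\to1$ uniformly over $j\ne k$. All the models therefore belong to $\mathcal P_p(K,\gamma)$ for large $p$.

\smallskip\noindent\emph{The first two nodes do not separate the hypotheses.}
We have
\[
n\,\chi^2(P_1\|P_0)\le\frac{n\,\E_{P_0}\xi^2}{(\E_{P_0}e^{-\xi})^2}\le Cn(st^3)^2\le\frac{C(\log p)^4}{n}\to0.
\]
Hence the total variation distance between $P_0^{\otimes n}$ and $P_1^{\otimes n}$ tends to zero.

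\smallskip\noindent\emph{The other nodes add no information.}
Since $\E(X_1+X_2)^2\to6$, Chebyshev's inequality shows that $\Pn(X_1+X_2)^2\le7$ with probability tending to one under either hypothesis. Condition on observations of $(X_1,X_2)$ with this property. Let $\Pi$ be the law under which all remaining counts are independent Poisson variables with mean one. For one node in $S_1$ or $S_2$, the likelihood ratio of its $n$ counts has second moment under $\Pi$ equal to
\[
\exp\Big\{\sum_{i=1}^n(1-e^{-tw_i})^2\Big\}\le e^{7nt^2}=p^{\epsilon/2}.
\]
Let $S$ and $S'$ be independent uniform subsets of size $s$ of a set of size $m$. Any $l$ given elements all lie in $S'$ with probability at most $(s/m)^l$, so $\E(1+z)^{|S\cap S'|}\le(1+zs/m)^s$ for $z\ge0$. After averaging over $S_1$ and $S_2$, the likelihood ratio of all remaining counts thus has second moment at most
\[
(1+p^{\epsilon/2}s/m)^{2s}\le\exp(Cp^{-\epsilon/2}\log p)\to1.
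\]

The two mixtures are therefore within $o(1)$ in total variation of $P_0^{\otimes n}\otimes\Pi$ and $P_1^{\otimes n}\otimes\Pi$ respectively. By the previous step they are within $o(1)$ of each other, which proves the claim.
\end{proof}

\end{document}
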